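# The Writing Capacity of Switch-Free Crossbar Arrays of Saturating Memristors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crossbar array without switches has $mn$ memristors but only $m+n$ terminals, so a pulse aimed at one memristor also acts on others. We ask how much can be written into such an array by arbitrary bounded voltages in unlimited time. We assume ideal wires and memristors whose scalar state saturates in the direction in which it is driven, with common set and reset rates that are convex in the voltage. For $m\le n$, we show that (1) the number of bits writable at a small resolution $\epsilon$ is $n\min\{m,\Gamma(\epsilon)\}$, up to logarithmic factors in this number and in $\epsilon$, where $\Gamma$ is an explicit function of the rates; and (2) every state of every array can be approximated if the half-select ratio of the rates is infinite, whereas otherwise only $n\,\mathrm{polylog}\,n$ bits are writable at any fixed resolution. As applications, we determine up to logarithmic factors the write margin for power-law and hyperbolic-sine rates, and the number of switch signals that such devices need.

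## I. INTRODUCTION

Memristive crossbar arrays store a matrix in the conductances at their cross-points and multiply by it in a single step. The densest arrays have nothing at a cross-point except the memristor. This raises a basic design question: can the matrix be written from the row and column terminals alone, or does each cell need a switch?

Heidema, van Waarde, and Besselink [1] answered this question for Chua's ideal flux-controlled memristors [2]. Without switches, Kirchhoff's voltage law confines the $mn$ fluxes to an affine space of dimension $m+n-1$. The writing algorithms of [1] and its sequel [3] therefore use a switch in every cell.

Physical devices are usually modeled as more general memristive systems [4]. Their rate of change is nonlinear in the voltage [5], and it often slows down near the boundary towards which the state is driven [6]. Such devices forget their past when they are stimulated [7], and periodic pulses take them to an attractor [8], [9]. For these devices, the dimension argument of [1] does not apply. In fact, we will see that the approximately reachable set always has full dimension. What matters is its size.

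Earlier work treats related limits. Write disturbances have been studied in a binary combinatorial model [10], and the capacity of ideal resistive arrays has been computed when the limitation lies in reading [11], [12]. The closest precedent is the multiplexing law for liquid-crystal displays, by which $m$ rows allow a contrast of order $m^{-1/2}$ [13], whatever the waveforms [14]. There, all pixels respond to a quadratic average over a common time frame. A nonvolatile memristor instead forgets only while it is stimulated. The input thus decides how far back each cell remembers, and the order of the pulses matters.

To our knowledge, no limit valid for all inputs is available for these devices. We consider saturating memristors with common convex rates, bounded voltages, and ideal wires, and make three contributions.

1. We define a single-device quantity $\Gamma(\epsilon)$ and show that on the order of $\Gamma(100\epsilon)$ rows can be written with margin $\epsilon$.
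2. We prove that no input stores more, up to logarithmic factors in the capacity and the resolution. This bound holds on every simple graph.
3. We deduce a necessary and sufficient condition on the rates for arrays of all sizes to be writable without switches.

Section II gives the model and the problems. Section III constructs writing protocols, and Section IV proves the upper bounds. Section V contains the applications, and Section VI concludes.

*Notation.* We write $y_+=\max\{y,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Entrywise rounding towards zero is denoted by $\operatorname{trunc}$. Diameters refer to the maximum norm. A *cube of radius $\epsilon$* in $\mathbb R^d$ is a translate of $[-\epsilon,\epsilon]^d$.

## II. MEMRISTOR NETWORKS

### A. Saturating memristors

We consider memristors with a scalar state $\varphi$ satisfying

$$\tfrac{d}{dt}\varphi=a^+\,(1-\rho(\varphi))-a^-\,(1+\rho(\varphi)).\tag{1}$$

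The *set* and *reset rates* depend on the voltage $V$ across the device through $a^+=r_+(V)$ and $a^-=r_-(-V)$. Voltages are limited to $|V|\le\bar V$.

**Assumption 1.** The functions $r_\pm:\mathbb R\to[0,\infty)$ are convex, vanish on $(-\infty,0]$, and are positive at $\bar V$.

Put $\underline r=\min\{r_+,r_-\}$ and $\overline r=\max\{r_+,r_-\}$. By convexity, each $f\in\{r_+,r_-,\underline r\}$ satisfies

$$f(\delta)\le(\delta/v)f(v),\qquad 0<\delta\le v.\tag{2}$$

**Assumption 2.** We have $\rho(0)=0$, and all difference quotients of $\rho:\mathbb R\to\mathbb R$ lie in $[1,\beta]$.

We call $x=\rho(\varphi)$ the *level* of the memristor. The interval $[-1,1]$ is invariant for $x$, and initial levels are always taken in it. In particular, $|\varphi|\le1$. The memductance is a function of the level, and its form will play no role. The integrals of $a^+$ and $a^-$ over a time interval are the *set dose* and *reset dose*. Their sum is the *total dose*.

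**Remark 1.** Equation (1) is a normal form for models with direction-dependent windows,
$$\tfrac{d}{dt}w=r_+(V)h_+(w)-r_-(-V)h_-(w),\qquad w\in[0,1].$$
Suppose that $h_\pm\ge0$ are continuously differentiable, $h_+(1)=h_-(0)=0$, and $h_+h_-'-h_+'h_->0$ on $[0,1]$. Then the substitution $d\varphi=2\,dw/(h_++h_-)$, $\rho=(h_--h_+)/(h_++h_-)$ gives (1), and $d\rho/d\varphi$ is continuous and positive. Assumption 2 follows after shifting $\varphi$, scaling $\varphi$ and $r_\pm$ by a common constant, and extending $\rho$ linearly. Examples are the soft bounds $h_+=1-w$, $h_-=w$ and the Biolek windows [6]. The ideal memristor of [1] has $r_\pm(v)=v_+$ and $\rho\equiv0$, so it does not satisfy Assumption 2.

### B. Networks without switches

A *network* is a simple graph with $N\ge2$ nodes and a memristor on each edge $e\in E$. All memristors share $r_\pm$ and $\beta$, but each has its own function $\rho_e$. Assumptions 1 and 2 hold throughout. An edge from node $i$ to node $i'$ has voltage $V_e=P_i-P_{i'}$, where $P$ is the vector of node potentials.

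The $m\times n$ crossbar array is the complete bipartite network, with $N=m+n$ and
$$V_{kl}=P_l^A-P_k^B$$
in row $k$ and column $l$. We take $m\le n$.

A *protocol* is any measurable $P:[0,T]\to\mathbb R^N$ with $|V_e(t)|\le\bar V$ for all $e$ and $t$. The duration $T>0$ is arbitrary. This includes potentials produced by feedback or by floating terminals. A *pulse* is a constant protocol.

### C. Problem statement

Fix the initial states. Let $\mathcal R\subset[-1,1]^E$ be the closure of the set of final levels over all protocols.

**Definition 1.** The *capacity* $\mathcal H(\epsilon)$ is the binary logarithm of the least number of sets of diameter at most $\epsilon$ that cover $\mathcal R$. The *write margin* $\omega$ is the largest radius of a cube contained in $\mathcal R$. The *correlation* is
$$\chi=\mathbb E\max_{x\in\mathcal R}\frac1{|E|}\sum_{e\in E}\sigma_ex_e,$$
where the $\sigma_e$ are independent uniform signs.

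The correlation measures how well a random pattern can be written when errors in individual cells are allowed. The vertices of a cube show that

$$\omega\le\chi,\qquad \mathcal H(\epsilon)\ge|E|\quad\text{if }0<\epsilon\le\omega.\tag{3}$$

**Problem 1 (Capacity Problem).** Determine $\mathcal H(\epsilon)$ for the $m\times n$ array from the rates $r_\pm$.

**Problem 2 (Switch Problem).** Characterize the rates for which $\mathcal R=[-1,1]^{m\times n}$ for all $m$ and $n$.

## III. WRITING

### A. Doses

We first show that the final state depends continuously on the doses, uniformly in the duration.

**Lemma 1.** Let $\varphi,\tilde\varphi$ solve (1) on $[t_0,T]$ with nonnegative integrable rates $a^\pm,\tilde a^\pm$. Suppose that $|\int_I(a^\pm-\tilde a^\pm)|\le\zeta$ for both signs and every subinterval $I$. Then
$$|\varphi(T)-\tilde\varphi(T)|\le8\zeta+e^{-\int_{t_0}^T(a^++a^-)}\,|\varphi(t_0)-\tilde\varphi(t_0)|.$$

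*Proof.* By Assumption 2, two solutions with the same rates approach each other at least by the stated exponential factor. It therefore suffices to treat equal initial states.

Let $A(t)=\int_{t_0}^t(a^++a^-)$ and $B(t)=\int_{t_0}^t(a^+-a^-)$. Then $B=b\circ A$ for a 1-Lipschitz function $b$. By uniqueness of solutions, $\varphi=\phi\circ A$, where
$$\phi(u)=\varphi(t_0)+b(u)-\int_0^u\rho(\phi(s))\,ds.$$
The function $\phi$ is 2-Lipschitz. Define $\tilde A,\tilde B,\tilde b,\tilde\phi$ likewise. For $u=A(t)$ in the common domain of $b$ and $\tilde b$,
$$|b(u)-\tilde b(u)|\le|B(t)-\tilde B(t)|+|A(t)-\tilde A(t)|\le2\zeta.$$

The function $z=\phi-\tilde\phi-(b-\tilde b)$ starts at zero and has derivative $\rho(\tilde\phi)-\rho(\phi)$. This derivative is negative when $z>2\zeta$ and positive when $z<-2\zeta$. Hence $|z|\le2\zeta$ and $|\phi-\tilde\phi|\le4\zeta$. Finally, $|A(T)-\tilde A(T)|\le2\zeta$, which contributes at most another $4\zeta$. ∎

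The next lemma expresses the attractor effect of [8], [9] in our setting.

**Lemma 2.** Suppose that a finite sequence of pulses gives each edge the doses $Q_e^\pm$, with $Q_e^++Q_e^->0$. Define $x$ by $Q_e^+(1-x_e)=Q_e^-(1+x_e)$. Then $x\in\mathcal R$.

*Proof.* Divide all durations by $j$ and repeat the sequence $j^2$ times. Compare this input with its constant time-averaged rates, for which the level $x_e$ is an equilibrium. Lemma 1 applies with $\zeta=O(1/j)$ and total dose $j(Q_e^++Q_e^-)$. Now let $j\to\infty$. ∎

### B. Selectivity

For $0<\delta\le v\le\bar V$ with $r_\pm(v)>0$, define the *contrast*
$$\theta_\pm(v,\delta)=1-r_\pm(v-\delta)/r_\pm(v).$$

**Definition 2.** For $0<\epsilon\le1$, the *selectivity* is

$$\Gamma(\epsilon)=\sup\left\{\left(\frac{\theta_\pm(v,\delta)}{\epsilon}\right)^2\frac{r_\pm(v)}{\underline r(\delta)}\ :\ \theta_\pm(v,\delta)\ge\epsilon\right\}.\tag{4}$$

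The supremum is over both signs and all such $v,\delta$. Division by zero gives $\infty$.

Taking $\delta=v=\bar V$ shows that $\Gamma(\epsilon)\ge\epsilon^{-2}$. In the proof below, the first factor in (4) counts the rows that are addressed together. The second counts the groups of rows that take turns.

**Theorem 1.** Let $0<\epsilon\le1/100$. If $4m<\Gamma(100\epsilon)$, then the $m\times n$ array has $\omega\ge\epsilon$, for every $n$.

In particular, $\mathcal R$ always has interior points. The protocol is open-loop and uses neither the initial states nor the functions $\rho_{kl}$. Its grouping of rows and its majority rule come from multi-line display addressing [15].

*Proof.* Put $\epsilon'=100\epsilon$. Choose a sign and $v,\delta$ such that the contrast $\theta$ and the ratio $\gamma=r_\pm(v)/\underline r(\delta)\ge1$ satisfy $\theta\ge\epsilon'$ and $(\theta/\epsilon')^2\gamma>4m$. Negating all voltages and states exchanges $r_+$ and $r_-$, so we may take the sign to be $+$. Let $\Delta=\theta r_+(v)$. By convexity, $\Delta\ge r_+(\delta)$.

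We can arrange that $(\theta/\epsilon')^2\gamma\ge2m$ and that one of the following holds:

- (a) $r_-(\delta)\le r_+(\delta)$;
- (b) $r_-(\delta)>r_+(\delta)$ and $\Delta\ge2r_+(\delta)$.

Indeed, if both fail, then $\theta^2\gamma<2$, and so $(\epsilon')^{-2}>2m$. In that case use the other sign with $v=\delta$, which has contrast one. After negation, (a) holds.

*The pulses.* Let $v_0=0$ in case (a) and $v_0=\delta$ in case (b). For $c\in\{0,1\}^m$ and $b\in\{0,1\}^n$, consider the pulse
$$V_{kl}=c_kv+(1-c_k)v_0-\delta b_l.$$
At level $x$, the right-hand side of (1) is a multi-affine function of $(c_k,b_l)\in\{0,1\}^2$. Its coefficient of $c_kb_l$ is $-M(x)$, where
$$M(x)=\begin{cases}\Delta(1-x)-r_-(\delta)(1+x)&\text{in case (a)},\\(\Delta-r_+(\delta))(1-x)&\text{in case (b)}.\end{cases}$$
In both cases, $M(x)\ge\Delta/2$ for $-1\le x\le-1/4$.

*The durations.* Let $h=\lfloor(\theta/\epsilon')^2\rfloor$ and $g=\lceil m/h\rceil$. Then $m/h\le\gamma$, so $g\,\underline r(\delta)\le2r_+(v)$. Divide the rows into $g$ groups of size $h$, adding fictitious rows if necessary.

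For one group, draw independent uniform signs $\xi_k$. Set $c_k=(1+\xi_k)/2$ in the group and $c_k=0$ outside it. Draw further independent signs $s_{kl}$ with prescribed means. Let $2b_l-1$ be the sign of $\sum_ks_{kl}\xi_k$, summed over the group, with ties decided by a fair coin. By symmetry, $\mathbb Eb_l=1/2$, and for $k$ in the group,
$$Z_{kl}:=\operatorname{Cov}(c_k,b_l)=\frac{\mathbb E|\xi_1+\dots+\xi_h|}{4h}\,\mathbb Es_{kl}.$$
The sum of the signs has second moment $h$ and fourth moment at most $3h^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{h/3}$. We can therefore prescribe any values with $|Z_{kl}|\le1/(7\sqrt h)$.

For every group, apply each pulse $(c,b)$ for a duration equal to its probability. When $Z=0$, all cells receive the same doses. These satisfy
$$Q^+\le\tfrac12r_+(v)+\tfrac12g\,\underline r(\delta)\le\tfrac32r_+(v),\qquad Q^-\le\tfrac12g\,\underline r(\delta)\le r_+(v).$$
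Add two pulses that put $\bar V$ and $-\bar V$ across all cells and raise these doses to $2r_+(v)$ and $4r_+(v)$. With the same two additional pulses and general $Z$, we obtain
$$Q^+_{kl}(1-x)-Q^-_{kl}(1+x)=-6r_+(v)\left(x+\tfrac13\right)-M(x)Z_{kl}.$$

Given a target with $|X_{kl}+1/3|\le\epsilon$, choose $Z_{kl}$ so that this expression vanishes at $x=X_{kl}$. This choice is allowed, since $|Z_{kl}|\le12\epsilon/\theta\le1/(7\sqrt h)$. Lemma 2 gives $X\in\mathcal R$. ∎

## IV. LIMITS ON WRITING

### A. Arbitrary convex rates

Our main result says that the selectivity also limits every other protocol.

**Theorem 2.** There is an absolute constant $C$ such that every network with $N$ nodes satisfies
$$\mathcal H(\epsilon)\le C\,NL^3\,\Gamma\!\left(\frac{\epsilon}{400\beta L^3}\right),\qquad L=2\lceil\log_2N\rceil,$$
for all initial states and all $0<\epsilon\le1$.

Theorem 1 can be applied to a subset of the rows, by giving the remaining rows the potential of one of the chosen rows. Together with (3), this yields for $0<\epsilon\le1/100$

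$$n\min\left\{m,\left\lfloor\tfrac15\Gamma(100\epsilon)\right\rfloor\right\}\le\mathcal H(\epsilon)\le n\min\left\{m\log_2\left\lceil\tfrac2\epsilon\right\rceil,\ 2CL^3\,\Gamma\!\left(\tfrac{\epsilon}{400\beta L^3}\right)\right\}.\tag{5}$$

This solves Problem 1 up to logarithmic factors.

To prove Theorem 2, we assign to each protocol a short code that nearly determines its outcome. Each memristor remembers only the voltages in a final time interval. Kirchhoff's law expresses these through the remembered voltages of fewer than $2N$ edges, and we then sample those edges at random.

The choice of edges is the greedy spanner of [16]. Ordering edges by their age is familiar from sliding-window graph algorithms [17]. The sampling combines the ideas of Maurey's empirical method [18] and multilevel estimation [19].

**Lemma 3.** Given numbers $t_e$, $e\in E$, there is an ordered list $H$ of fewer than $2N$ edges with the following property. The ends of each $e\in E$ are joined by a path of at most $L$ edges $j\in H$, all with $t_j\le t_e$. These paths can be determined from the ordered list alone.

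*Proof.* Examine the edges in order of increasing $t_e$. Append $e$ to $H$ unless its ends are already joined in $H$ by a path of at most $L$ edges. Then $H$ has no cycle of length at most $L+1$.

If $|H|\ge2N$, repeatedly deleting nodes of degree at most two leaves a nonempty subgraph of minimum degree at least three. In this subgraph, a ball of radius $L/2$ has more than $2^{L/2}\ge N$ nodes, which is impossible.

Finally, among the paths of at most $L$ edges joining the ends of $e$, choose one whose last-listed edge appears earliest in $H$. Break ties by a fixed rule. By construction, all its edges have $t_j\le t_e$. ∎

*Proof of Theorem 2.* Put $\eta=\epsilon/(400\beta L^3)$ and $\Gamma=\Gamma(\eta)\ge\eta^{-2}$. We may assume that $\Gamma$ is finite. If $\Gamma\ge N$, then
$$\mathcal H(\epsilon)\le|E|\log_2\lceil2/\epsilon\rceil\le N^2\log_2\Gamma\le NL\Gamma.$$
So assume that $\Gamma<N$. Then $\eta^{-2}<N$, and hence $\ln(1/\eta)\le L$. Moreover, $\underline r>0$ on $(0,\infty)$. Otherwise, taking $\delta$ equal to a positive threshold of $r_\pm$ and $v$ slightly above it would give $\Gamma=\infty$.

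Fix a protocol.

*Step 1: Remembered voltages.* Let $t_e$ be the least $t\ge0$ for which the total dose of $e$ on $[t,T]$ is at most $L$. This dose equals $L$ if $t_e>0$. Take $H$ from Lemma 3, and set $U_j(t)=V_j(t)\mathbf 1\{t\ge t_j\}$ for $j\in H$. The paths define a matrix $\Pi\in\{0,\pm1\}^{E\times H}$ with at most $L$ nonzero entries per row. We have

$$V_e(t)=(\Pi U(t))_e\quad\text{for }t\ge t_e,\qquad\sum_{j\in H}\int_0^T\underline r(|U_j|)\,dt\le2NL.\tag{6}$$

*Step 2: Voltage scales.* We treat the set rate. For the reset rate, replace $\Pi,V_e,r_+,\theta_+$ by $-\Pi,-V_e,r_-,\theta_-$ in Steps 2 and 3.

For each time $t$ and each $\delta\in\{2^i:i\in\mathbb Z\}$, define
$$u^\delta=\operatorname{trunc}(U/\delta),\qquad k_e^\delta=(\Pi u^\delta)_e-L,\qquad I_e^\delta=\{k\in\mathbb Z:\ k\ge1,\ 2k_e^{2\delta}<k\le k_e^\delta\}.$$
Since $u^{2\delta}=\operatorname{trunc}(u^\delta/2)$, we have $0\le k_e^\delta-2k_e^{2\delta}\le2L$. The set $I_e^\delta$ is thus determined by $\Pi$ and $u^\delta$. It has at most $2L$ elements, and it is empty if $u^\delta=0$.

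Let $d_k^\delta=r_+(k\delta)-r_+((k-1)\delta)$, which is nondecreasing in $k$. Call an index $k\ge1$ *kept* at scale $\delta$ if $k\le N$ and $d_k^\delta\le\eta\Gamma\underline r(\delta)$. Set
$$z_k^\delta=\frac{d_k^\delta}{\eta^2\Gamma\underline r(\delta)}$$
for kept indices, and $z_k^\delta=0$ for the others.

Now fix $e$ and $t\ge t_e$, and write $Y=r_+(V_e(t))$. By (6),
$$V_e-2L\delta\le\delta k_e^\delta\le V_e.$$
Hence $y^\delta=r_+(\delta k_e^\delta)$ increases from $0$ to $Y$ as $\delta$ decreases, with increments
$$y^\delta-y^{2\delta}=\sum_{k\in I_e^\delta}d_k^\delta.$$
Only scales with $I_e^\delta\ne\emptyset$ contribute. At such scales $\delta\le V_e$, and we put $\theta^\delta=\theta_+(V_e,\delta)$. Convexity gives

$$d_k^\delta\le\theta^\delta Y\quad(k\in I_e^\delta),\qquad Y-y^{2\delta}\le4L\theta^\delta Y.\tag{7}$$

Suppose that $\theta^\delta\ge\eta$. Then (4) gives $(\theta^\delta)^2Y\le\eta^2\Gamma\underline r(\delta)$. For $k\in I_e^\delta$, it follows that $d_k^\delta\le\eta^2\Gamma\underline r(\delta)/\theta^\delta$. By (2), also $k\le V_e/\delta\le Y/\underline r(\delta)\le\Gamma<N$. So every index in $I_e^\delta$ is kept. Since $z_k^\delta\le1/\eta$ always holds, we obtain at every scale

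$$z_k^\delta\le1/\max\{\theta^\delta,\eta\}\qquad(k\in I_e^\delta).\tag{8}$$

If some index in some $I_e^\delta$ is not kept, consider the largest such scale. There $\theta^\delta<\eta$. By (7), all increments at this and finer scales sum to at most $4L\eta Y$. Therefore

$$0\le Y-\sum_\delta\ \sum_{k\in I_e^\delta\text{ kept}}d_k^\delta\le4L\eta Y.\tag{9}$$

Finally, if $Y>0$, then (7) gives $\theta^\delta\ge(Y-y)/(4LY)$ for $y\in[y^{2\delta},y^\delta]$. Summing over the contributing scales, we get

$$\sum_\delta\frac{y^\delta-y^{2\delta}}{\max\{\theta^\delta,\eta\}}\le Y\int_0^1\min\left\{\frac1\eta,\frac{4L}s\right\}ds=4LY\ln\frac e{4L\eta}\le4L^2Y.\tag{10}$$

*Step 3: Sampling.* We use a random rounding to the set $\{0,1,2,4,\dots\}$. If $b\le z<b'$ for consecutive members of this set and $\xi\in(0,1)$, put $[z]_\xi=b'$ when $z>b+\xi(b'-b)$, and $[z]_\xi=b$ otherwise. This rounding is nondecreasing in $z$ and is at most $\max\{1,2z\}$. Its mean over uniform $\xi$ is $z$.

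Draw a Poisson process of points $(t,\delta,\xi)$ with intensity $\Gamma\underline r(\delta)\,dt\,d\xi$ at scale $\delta$, restricted to $u^\delta(t)\ne0$. Define the *size* of a point as the total number of binary digits of the nonzero entries of $u^\delta(t)$.

At the $i$-th largest scale $\delta\le|U_j|$, the entry $u_j^\delta$ has $i$ digits, and $\underline r(\delta)\le2^{1-i}\underline r(|U_j|)$ by (2). Since $\sum_{i\ge1}i2^{1-i}=4$, (6) bounds the expected total size by $8NL\Gamma$. Thus, with probability at least $1/2$,

$$\text{the total size is at most }16NL\Gamma.\tag{11}$$

Almost surely, there are finitely many points, and their times are distinct and lie in $(0,T)$.

Let each point contribute
$$J_e=\eta^2\sum_{k\in I_e^\delta(t)}[z_k^\delta]_\xi$$
to edge $e$. Let $\hat Q_e^+(t)$ be the sum of the contributions at times in $[t,T]$, and put $\nu=4L^2\eta$. Recall that $\int_{t_e}^TY\,dt\le L$. On $[t_e,T]$ we have three estimates.

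- By (9), the mean of $\hat Q_e^+(t)$ is within $\nu$ of the set dose on $[t,T]$.
- By (8), $J_e\le4L\eta^2/\max\{\theta^\delta,\eta\}\le\nu$.
- By the previous bound and (10), the integral of $J_e^2$ against the intensity is at most $4L\eta^2\cdot4L^2\cdot L=\nu^2$.

The process $G(t)=\hat Q_e^+(t)-\mathbb E\hat Q_e^+(t)$ is a martingale in reversed time. The exponential formula for Poisson processes, together with $e^y-1-y\le y^2$ for $|y|\le1$, gives $\mathbb E\exp(\pm G(t_e)/\nu)\le e$. By Doob's inequality, $|G|$ exceeds $2L\nu$ somewhere on $[t_e,T]$ with probability at most $2e^{1-2L}$.

Define $\hat Q_e^-$ from the same points. There are at most $N^2\le2^L$ pairs of an edge and a sign, and $2^L\cdot2e^{1-2L}\le8e^{-3}<1/2$. We can therefore fix a realization that satisfies both (11) and

$$\left|\hat Q_e^\pm(t)-\int_t^Ta_e^\pm\,ds\right|\le3L\nu=12L^3\eta\qquad(e\in E,\ t\ge t_e).\tag{12}$$

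*Step 4: The code.* Record the ordered list $H$. Then, for each point in chronological order, record the integer vector $u^\delta(t)$ and, for both signs, the sequence $([z_k^\delta]_\xi)_{k\le N}$. The values of $t$ and $\delta$ are not recorded. The code determines the contribution of every point to every edge.

The list takes $O(NL)$ bits. Each vector takes $O(L)$ bits per unit of size. Each sequence is nondecreasing on an initial segment and zero afterwards. Its entries are at most $2/\eta<2\sqrt N$, so they take $O(L)$ possible values. The sequence is thus described by $O(L)$ break points, which takes $O(L^2)$ bits. Every point has size at least one. By (11), the code has $O(NL^3\Gamma)$ bits.

*Step 5: Equal codes give close levels.* Consider two protocols with the same code. Reparametrize the time of the second by an increasing piecewise linear bijection, so that the two time intervals and all sample times coincide. Its states still solve (1), with rescaled rates, and its doses and final states are unchanged. The two protocols now have the same functions $\hat Q_e^\pm$.

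Fix $e$, and let $t^*$ be the later of the two times $t_e$. By (12), the doses of each sign differ by at most $48L^3\eta$ on every subinterval of $[t^*,T]$. If $t^*=0$, the states agree at $t^*$. Otherwise, they differ there by at most $2$, and one of the protocols has total dose $L$ on $[t^*,T]$. By Lemma 1, the final states differ by at most
$$384L^3\eta+2e^{-L}\le400L^3\eta.$$
The final levels therefore differ by at most $\epsilon$.

Thus the outcomes with a given code form a set of diameter at most $\epsilon$. The closures of these finitely many sets cover $\mathcal R$. ∎

### B. Rates with bounded slope ratio

The logarithmic factors in Theorem 2 are large. For rates with positive slope at the origin, a different argument gives a bound with small constants.

**Theorem 3.** Suppose that all difference quotients of $r_+$ and $r_-$ on $[0,\bar V]$ lie in $[\mu,\kappa\mu]$, where $\mu>0$. Then every network with $N$ nodes and at least one edge satisfies
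$$\chi\le\sqrt{6\beta^3\kappa\,N\ln(50N)/|E|}.$$

We use the contraction principle [20, proof of Theorem 4.12]. It states that if $f$ is convex and nondecreasing, $A\subset\mathbb R^E$ is bounded, and each $\psi_e$ is 1-Lipschitz with $\psi_e(0)=0$, then

$$\mathbb Ef\Big(\sup_{\varphi\in A}\sum_e\sigma_e\psi_e(\varphi_e)\Big)\le\mathbb Ef\Big(\sup_{\varphi\in A}\sum_e\sigma_e\varphi_e\Big).\tag{13}$$

Applying (13) recursively inside an exponential moment is a device from [21].

*Proof.* Rescale time so that $\mu=1$.

*Step 1: An invariant set.* A *move* consists of a labeling $\pi$ of the nodes by $\{0,1,2,3\}$ and an ordering $(j_+,j_-)$ of $\{2,3\}$. For an edge $e$ from $i$ to $i'$, put
$$\alpha_e^+=\frac1{\beta\kappa}\left(\tfrac13(\pi_i-\pi_{i'})_++(\kappa-1)\mathbf 1\{\pi_{i'}=0,\ \pi_i\ge j_+\}\right).$$
Define $\alpha_e^-$ by exchanging $i$ and $i'$ and using $j_-$. The sum $\alpha_e=\alpha_e^++\alpha_e^-$ is zero if the two labels agree. Otherwise it lies in $[c,1/\beta]$, where $c=1/(3\beta\kappa)$. The move acts on states by
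$$\Phi(\varphi)_e=\varphi_e-\alpha_e\rho_e(\varphi_e)+\alpha_e^+-\alpha_e^-.$$
Each coordinate map is nondecreasing and maps $\rho_e^{-1}([-1,1])$ into itself. Let $\mathcal C\subset[-1,1]^E$ be the smallest closed convex set that contains the initial state and is mapped into itself by all moves.

We claim that all trajectories stay in $\mathcal C$. By convexity, there are random variables $s_\pm\in[0,\bar V]$ such that
$$r_\pm(v)=v+(\kappa-1)\,\mathbb E(v-s_\pm)_+,\qquad0\le v\le\bar V.$$
For $y\in\mathbb R$, label node $i$ by the number of the thresholds $y$, $y+s_+$, $y+s_-$ that are at most $P_i$. Take $j_+=2$ if $s_+\le s_-$, and $j_+=3$ otherwise. Then
$$\beta\kappa\,\mathbb E\int_{\mathbb R}\alpha_e^\pm\,dy=r_\pm(\pm V_e).$$
The move is the identity for all $y$ outside a set of measure at most $3|E|\bar V$. Hence the dynamics has the form $\frac d{dt}\varphi=M(\Psi_t(\varphi)-\varphi)$, where $M$ is a constant and $\Psi_t$ is a convex combination of moves. The Picard iterates of
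$$\varphi(t)=e^{-Mt}\varphi(0)+\int_0^tMe^{-M(t-s)}\Psi_s(\varphi(s))\,ds,$$
started from the constant function $\varphi(0)$, stay in $\mathcal C$. This proves the claim.

*Step 2: A recursion.* Fix $\lambda>0$. For $F\subset E$ and a bounded set $A$, define
$$Z_F(A)=\mathbb E\sup_{\varphi\in A}\prod_{e\in F}\frac{\exp(\lambda\sigma_e\varphi_e)}{\cosh\lambda}.$$
This quantity is unchanged by taking the closed convex hull of $A$. It is subadditive over unions in $A$ and submultiplicative over disjoint unions in $F$. It is at most one if $A$ is a single point of $[-1,1]^E$.

Let $z_N\in[1,\infty)$ be the supremum of $Z_E(\mathcal C)$ over all networks with $N$ nodes, all admissible $\rho_e$, and all initial states. Put $z_0=z_1=1$. A move restricts to a move on any subnetwork. By minimality, $\mathcal C$ therefore projects into the corresponding set of that subnetwork.

Fix a move whose label classes have sizes $N_0,\dots,N_3$. By Assumption 2, we can write
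$$\Phi(\varphi)_e=(1-\alpha_e)\psi_e(\varphi_e)+\alpha_eb_e,$$
with $\psi_e$ as in (13) and constants $|b_e|\le1$. Let $F_u=\{e:\alpha_e<u\}$. Then $\Phi(\varphi)$ is the average over $u\in(0,1)$ of the vector equal to $\psi_e(\varphi_e)$ on $F_u$ and to $b_e$ elsewhere. Hölder's inequality and (13) give
$$\ln Z_E(\Phi(\mathcal C))\le\int_0^1\ln Z_{F_u}(\mathcal C)\,du\le(1-c)\ln z_N+c\sum_{i=0}^3\ln z_{N_i}.$$
The last step uses that, for $u\le c$, no edge of $F_u$ joins different classes.

By minimality, $\mathcal C$ is the closed convex hull of the initial state and the images of $\mathcal C$ under moves with nonconstant labels. Thus $z_N\le1+2z_N^{1-c}\sum_\pi\prod_iz_{N_i}^c$, with the sum over nonconstant labelings. With $w_N=z_N^c$, it follows that
$$w_N\le1+2\sum_{\pi\text{ nonconstant}}\ \prod_{i=0}^3w_{N_i}.$$

*Step 3: Solving the recursion.* Let $G_j=\sum_{N=1}^jw_N50^{-N}/N!$ and $G_0=0$. The recursion implies
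$$G_j\le e^{1/50}-1+2\left(6G_{j-1}^2+4G_{j-1}^3+G_{j-1}^4\right).$$
At $G_{j-1}=1/25$, the right-hand side is less than $0.03992$. By induction, $G_j\le1/25$ for all $j$. Hence $w_N\le(50N)^N$, and Jensen's inequality yields
$$\mathbb E\sup_{\varphi\in\mathcal C}\sum_e\sigma_e\varphi_e\le\frac{3\beta\kappa N\ln(50N)}\lambda+\frac{\lambda|E|}2.$$
The minimum over $\lambda$ is $\sqrt{6\beta\kappa|E|N\ln(50N)}$. By (13) with $\psi_e=\rho_e/\beta$, passing from states to levels costs a factor $\beta$. ∎

## V. APPLICATIONS

### A. Which memristors need switches?

Define the *half-select ratio*
$$K=\sup_{0<v\le\bar V}\overline r(2v)/\underline r(v),$$
with $K=\infty$ if $\underline r$ vanishes at a positive voltage. The next result solves Problem 2.

**Corollary 1.** If $K=\infty$, then $\mathcal R=[-1,1]^{m\times n}$ for all $m$ and $n$. If $K<\infty$ and $q=\max\{2,\log_2K\}$, then for $m\le n$ and $0<\epsilon\le1$,

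$$\mathcal H(\epsilon)\le C'\,n\,\epsilon^{-q}\log_2^{3q+3}(2n),\qquad\omega\le C'\,m^{-1/q}\log_2^{9/2}(2m),\tag{14}$$

where $C'$ depends only on $K$ and $\beta$. In this case, moreover, $\chi\to0$ as $m\to\infty$, uniformly in $n\ge m$.

When $K$ is finite, a large array therefore cannot hold even an approximate copy of a typical pattern.

*Proof.* Let $K=\infty$. Then for each $M\ge1$ there are a sign and $v\in(0,\bar V]$ with
$$r_\pm(v)>M\min\{r_\pm(v/2),\,r_\mp(v)\}.$$
Otherwise both rates would be positive on $(0,\infty)$ and $\overline r(2v)\le M^2\underline r(v)$ would hold for $v\le\bar V/2$, making $K$ finite. By symmetry, assume that the sign is $+$ for arbitrarily large $M$.

To address cell $(k,l)$, use the pulse
$$V_{ij}=\tfrac v2\left(\mathbf 1\{i=k\}+\mathbf 1\{j=l\}\right)\quad\text{or}\quad V_{ij}=v\left(\mathbf 1\{i=k\}+\mathbf 1\{j=l\}-1\right),$$
according to which term attains the minimum. This gives the cell any desired set dose, while every other cell receives a total dose of at most $1/M$ times that amount.

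For $X\in(-1,1)^{m\times n}$, address each cell with the set dose $(1+X_{kl})/(1-X_{kl})$, and give all cells the reset dose one. The matrices supplied by Lemma 2 tend to $X$ as $M\to\infty$. Since $\mathcal R$ is closed, it is the full cube.

Now let $K<\infty$, and consider a term in (4) with contrast $\theta$. Convexity gives $\theta r_\pm(v)\le\delta r_\pm(2v)/v$, so $v/\delta\le K/\theta$. Repeated doubling gives
$$r_\pm(v)/\underline r(\delta)\le K(v/\delta)^q\le K^{1+q}\theta^{-q}.$$
As $\theta\ge\epsilon$ and $q\ge2$, we find $\Gamma(\epsilon)\le K^{1+q}\epsilon^{-q}$. Theorem 2 gives the first bound in (14). The second follows from the first and (3), applied to an $m\times m$ subarray.

Finally, pick one point of $\mathcal R$ from each set of a smallest cover. The standard bound for the maximum of finitely many sub-Gaussian variables gives
$$\chi\le\epsilon+\sqrt{2\mathcal H(\epsilon)/(mn)}.$$
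Thus $\chi\to0$ when $m\le n\le2m$. A wider array splits into subarrays of this shape, and its correlation is at most the largest of theirs. ∎

### B. Power-law and hyperbolic-sine rates

**Corollary 2.** Let $m\le n$.

1. If $r_\pm(v)=v_+^p$ with $p\ge1$, and $q=\max\{2,p\}$, then
$$\tfrac1{100}(4m)^{-1/q}\le\omega\le C'm^{-1/q}\log_2^{9/2}(2m).$$
2. If $r_\pm(v)=\sinh(v_+/V_0)$ and $\kappa=\cosh(\bar V/V_0)$, then
$$\min\left\{\frac1{200},\frac1{400}\sqrt{\frac\kappa m}\right\}\le\omega\le\sqrt{\frac{12\beta^3\kappa\ln(100m)}m}.$$

*Proof.* For power laws, $K=2^p$. The choices $\delta=v$ and $\delta=\epsilon v$ in (4) give $\Gamma(\epsilon)\ge\epsilon^{-q}$. Now apply Theorem 1 and Corollary 1.

For the second statement, we claim that $\Gamma(\epsilon)\ge\kappa/(4\epsilon^2)$ when $\epsilon\le1/2$. If $\bar V<V_0$, this follows from $\Gamma(\epsilon)\ge\epsilon^{-2}$. Otherwise, take $v=\bar V$ and $\delta=V_0$. Then $\theta\ge1-e^{-1}$ and $r_\pm(v)/\underline r(\delta)\ge\kappa/\cosh1$, and $(1-e^{-1})^2/\cosh1>1/4$. Theorem 1 gives the lower bound. The upper bound is Theorem 3 for an $m\times m$ subarray, combined with (3). ∎

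For power laws, nonlinearity thus improves the exponent of the margin only once $p$ exceeds two. For the ionic drift law of [5], the number of rows that can be written with a small margin $\epsilon$ is $\cosh(\bar V/V_0)/\epsilon^2$, up to a constant depending on $\beta$ and one logarithm.

### C. How many switches are needed?

Suppose now that some cells have an ideal series switch, as in [1]. The voltage across such a memristor is $s(t)(P_l^A-P_k^B)$, where the signal $s(t)\in\{0,1\}$ may be shared by several cells.

**Corollary 3.** Let $K<\infty$, and suppose that an $n\times n$ array with switches has write margin at least $\epsilon>0$. Then at most $C'n\epsilon^{-q}\log_2^{3q+3}(2n)$ cells have no switch, and at most this many cells share any one signal.

*Proof.* The cells sharing a signal $s$ form a network on $2n$ nodes, driven by the potentials $s(t)P(t)$. The same holds for the cells without a switch, with $s\equiv1$. Each such network has write margin at least $\epsilon$. Its number of edges is therefore bounded by (3), Theorem 2, and the estimate $\Gamma(\epsilon)\le K^{1+q}\epsilon^{-q}$. ∎

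At a fixed margin, almost every cell thus needs a switch, and at least $n/\mathrm{polylog}\,n$ signals are required. One signal per row suffices, since it allows the doses in Lemma 2 to be assigned independently. The usual layout with one gate line per row is therefore optimal in its number of signals, up to logarithmic factors.

## VI. CONCLUSION

We determined, up to logarithmic factors, how much can be written into a switch-free crossbar array of saturating memristors with common convex rates. The answer is given by the selectivity (4) of a single device. If the half-select ratio is infinite, elementary pulses approximate every matrix. If it is finite, the capacity at a fixed resolution grows almost linearly in the number of terminals, whatever feedback or writing time is used.

Several questions remain open. We do not know the exact logarithmic factors in (5). The proofs also do not cover wire resistance, devices with several internal states, or rate functions whose shape varies from cell to cell.
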